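# Shortest Paths Determine Steiner Trees within a Factor of $k^{1/2+o(1)}$ in Minor-free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the edge weights of an undirected graph are hidden and we see only an exact shortest path between every two of $k$ terminals, how good a Steiner tree can we build? On complete graphs, no method beats a worst-case ratio of order $k$. We prove that the ratio $k^{1/2+o(1)}$ is achievable on every graph class that excludes a fixed minor, and that $O(\sqrt{k\log k})$ is achievable on planar graphs. The exponent $1/2$ does not depend on the excluded minor, and it is optimal already for grids. Our methods also show that the optimal worst-case ratio of any graph class is $k^{o(1)}$, $k^{1/2+o(1)}$ or $\Theta(k)$. These bounds concern the information carried by the paths; we do not give a polynomial-time learner.

## 1 Introduction

Decisions are often observed without the costs that produced them. Inverse optimization fits costs under which the observations are optimal [2], but the fit is rarely unique. The weightings with prescribed shortest paths form a convex cone, studied in [3–5]. This ambiguity matters when the task changes, because different members of the cone may favor very different solutions to the new task.

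**Path-to-Tree Transfer.** Tong, Zhao and Samizadeh [1] introduced query-decision regression with task shifts and asked whether shortest paths can be used to find minimum Steiner trees. Their theorems show that a suitable hypothesis space contains a good predictor. They do not bound how well the source data can identify one. In their experiments, the Path-to-Tree ratio varies by orders of magnitude between graph families. This raises two questions: how much do shortest paths reveal about Steiner trees, and which property of the graph decides it?

The closest earlier result we know is geometric. Chazelle and Welzl [6] connect any $k$ points of the plane by a tree that crosses every line $O(\sqrt k)$ times. Here a line plays the role of a hidden weighting under which all straight segments are shortest. Their general bound has an exponent that tends to $1$ as the VC-dimension grows. Spanning trees under hidden weights have also been studied when every vertex ranks the others by distance, and constant distortion is possible in that model [7, 8]. Shortest paths supply no such rankings.

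**Contribution.** We assume that the learner sees an exact shortest path for every pair of terminals and has unlimited computation. Our main result, Theorem 2, is that excluding any fixed minor gives the same exponent as the plane. We then determine the optimal exponent for every class of connected graphs (Theorem 4).

| Graph class | Optimal worst-case ratio |
|---|---|
| bounded treewidth | $k^{o(1)}$ |
| unbounded treewidth, some minor excluded | $k^{1/2+o(1)}$ |
| no minor excluded | $\Theta(k)$ |

The $o(1)$ terms depend on the class. All proofs are in Appendix A.

## 2 Preliminaries

Let $G=(V,E)$ be a finite connected undirected graph and let $K\subseteq V$ be a set of $k\ge2$ terminals. For a weighting $w\in\mathbb R_{\ge0}^E$, let $w(x,y)$ be the distance between vertices $x$ and $y$. Let $\mathrm{opt}(w)$ be the minimum weight of a tree containing $K$. The stochastic model of [1] is covered by taking $w$ to be the vector of mean weights.

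**Definition 1 (Consistent Weightings).** A *path system* $\mathcal P$ consists of one shortest path $P_{uv}$ for each pair of terminals, under some common positive weighting. The set $W$ consists of all nonnegative weightings under which every $P_{uv}$ is shortest.

The set $W$ is a convex cone. For terminals $u,v$, the distance $w(u,v)=w(P_{uv})$ is linear in $w\in W$.

**Definition 2 (Transfer Ratio).** A learner sees $(G,K,\mathcal P)$ and returns a random tree $T$ containing $K$. Let
$$\rho(G,K,\mathcal P)=\inf_{\text{learners}}\ \sup_{w\in W,\ \mathrm{opt}(w)>0}\frac{\mathbb E\,w(T)}{\mathrm{opt}(w)}.$$
For a class $\mathcal G$, let $\rho_{\mathcal G}(k)$ be the supremum over all instances with $G\in\mathcal G$ and at most $k$ terminals.

Joining one terminal to all the others gives $\rho\le k-1$.

**Remark 1 (Technical Challenge).** Fitting a consistent weighting and then optimizing can lose a linear factor even on a ladder. Let all vertices be terminals, and give all rungs one weight and all rail edges another. A single path system is consistent with every choice of the two values. A fit with cheap rungs buys all $k/2$ rungs, whereas one suffices if in truth the rails are cheap. A learner must therefore hedge over the whole cone.

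A *mixture* is a finitely supported distribution $\mu$ on $\{w\in W:\mathrm{opt}(w)=1\}$. Its mean $d$ lies in $W$, and $d(u,v)\le1$ for terminals $u,v$. The following is the minimax form of the short-edge argument in [6].

**Lemma 1.** *Suppose that, for every mixture, every set of $m\ge2$ terminals contains two points at $d$-distance at most $f(m)$. Then $\rho(G,K,\mathcal P)\le\sum_{m=2}^kf(m)$.*

## 3 A Warm-up Case: Planar Graphs

**Theorem 1.** *If $G$ is planar, then $\rho(G,K,\mathcal P)=O(\sqrt{k\log k})$.*

Take $m$ terminals at mutual $d$-distance at least $\Delta$. From each of them, follow the path toward a fixed root for $d$-length $\Delta/8$. Under a single weighting $w$, the terminals whose initial segments escape a common small $w$-cluster are attached to one face of that cluster. The cyclic order of this face is a good tour for all weightings at once, which limits the number of these terminals to $O(1/\Delta)$. Summing over clusters and scales gives $m=O(\Delta^{-2}\log m)$.

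## 4 A Structural Perspective: Excluded Minors

### 4.1 Overall Framework

**Theorem 2.** *For every graph $H$ and every $\varepsilon>0$, all instances with $G$ being $H$-minor-free satisfy*
$$\rho(G,K,\mathcal P)=O_{H,\varepsilon}\big(k^{1/2+\varepsilon}\big).$$

Every graph is a minor of some $K_{h,h}$. We therefore fix $h\ge2$ and $0<\varepsilon\le1$, and assume that $G$ is $K_{h,h}$-minor-free. We write $x\lesssim y$ if $x\le Ak^{a\varepsilon}y$, where $a$ depends only on $h$ and $A$ depends only on $h$ and $\varepsilon$. It suffices to prove $\rho\lesssim\sqrt k$.

The proof follows the reason why $s$ lines cut the plane into $O(s^2)$ cells: each new line meets only $O(s)$ old cells. We need **a)** a version of this linear bound that does not use faces, and **b)** a notion of cell for weightings that are not cuts.

### 4.2 Parallel Paths

For $X\subseteq K$, let $n_r(\delta,X)$ be the least number of sets of $\delta$-diameter at most $r$ that cover $X$.

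**Theorem 3.** *There is a constant $\Lambda=\Lambda(h,\varepsilon)\ge10$ with the following property. Let $G$ be $K_{h,h}$-minor-free. Let each point $u$ of a set $X\subseteq K$ have a partner $u'\in K$, and let $X'$ be the set of partners. Suppose that $\delta_0,\delta_1,\dots,\delta_s\in W$ satisfy:*

- *(R1) $X$ and $X'$ have $\delta_0$-diameter at most $1$, and $\delta_0(u,u')\ge5$ for all $u\in X$;*
- *(R2) $\delta_i(u,u')\le1$ for all $u\in X$ and $i\ge1$;*
- *(R3) any two points of $X$ are at distance at least $\Lambda$ under some $\delta_i$ with $i\ge1$.*

*Then $|X|\lesssim Q$, where $Q=1+\sum_{i=1}^sn_1(\delta_i,X)$.*

The paths $P_{uu'}$ are disjoint rungs between two connected sides. If there were too many rungs, the weightings would produce disjoint connected rows on one side, and a decomposition would produce disjoint connected columns on the other. The rungs would join them into a $K_{h,h}$ minor.

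### 4.3 Cell Systems

**Definition 3 (Cell System).** A *cell system* is a family of disjoint nonempty subsets of $K$, called cells, together with weightings $\delta_1,\dots,\delta_s\in W$. Each cell has diameter at most $1$ under every $\delta_i$. Any two cells are at distance at least $\Lambda$ under some $\delta_i$. The *cost* of the system is $1+\sum_in_1(\delta_i,K)$.

Given terminals at mutual $d$-distance at least $\Delta$, we sample from the mixture to build a cell system of cost $\lesssim1/\Delta$ on a large subset. We then refine it $h$ times. Theorem 3 keeps the number of cells $\lesssim\Delta^{-2}$ after each refinement, and the excluded minor forces every final cell to have fewer than $h$ points.

**Remark 2 (Deterministic Learners).** Randomization saves at most a factor $O(\log^2k)$ in our upper bounds. Lemma 1 produces a random spanning tree on $K$. Its marginals $z_{uv}$ give every cut value at least $1$. Take $\Theta(\log k)$ copies of each pair and keep each copy independently with probability $z_{uv}$. By Karger's sampling theorem [12], with positive probability every cut is within a factor $2$ of its expectation. In particular, the sample is connected. Every metric on $K$ is within a factor $O(\log k)$ of a nonnegative combination of cut metrics [13]. Hence this one sample has length $O(\log^2k)\sum z_{uv}w(u,v)$ for every $w\in W$.

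**Remark 3 (Low Crossing Number).** Call a cut of a positively weighted graph *convex* if each side contains all shortest paths between its vertices. The indicator of such a cut lies in $W$ and has $\mathrm{opt}\le1$. Thus, for fixed $H$, any $k$ vertices of an $H$-minor-free graph are joined by one tree that crosses every convex cut at most $k^{1/2+o(1)}$ times. This is a counterpart of the planar bound of [6].

## 5 Classification of Graph Classes

**Theorem 4.** *Let $\mathcal G$ be a class of connected graphs.*

1. *If $\mathcal G$ has bounded treewidth, then $\rho_{\mathcal G}(k)\le k^{o(1)}$.*
2. *If $\mathcal G$ has unbounded treewidth and excludes a minor, then $\sqrt k/2\le\rho_{\mathcal G}(k)\le k^{1/2+o(1)}$.*
3. *If $\mathcal G$ excludes no minor, then $(k-1)/2\le\rho_{\mathcal G}(k)\le k-1$.*

*The lower bounds hold with positive weights and unique shortest paths between terminals.*

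Sparsity alone does not help: graphs of maximum degree three fall under case 3, as do three-dimensional grids. In contrast, adding any fixed number of handles or apex vertices to planar graphs leaves the exponent at $1/2$.

## 6 Future Directions

Our learner is an optimal strategy in a game of exponential size. Whether a polynomial-time learner can match it remains open, even for planar graphs. We also do not know whether the factor $k^{o(1)}$ in Theorem 2 can be replaced by a constant. Finally, our proofs use exact shortest paths, and the approximate demonstrations allowed in [1] may lead to a different classification.

# Technical Appendix

## A Proofs

For $X\subseteq K$, let $\mathrm{hull}(X)$ be the connected subgraph formed by $X$ and the paths $P_{uv}$ with $u,v\in X$. Two facts hold for every $\delta\in W$.

- **(F1)** Every vertex of $P_{uv}$ is within $\delta(u,v)$ of $u$. So if $X$ has diameter at most $r$, each vertex of $\mathrm{hull}(X)$ is within $r$ of some point of $X$ and within $2r$ of all of them.
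- **(F2)** $n_r(\delta,K)\le1+2\,\mathrm{opt}(\delta)/r$. To see this, cut a walk around an optimal Steiner tree into pieces of length $r$.

We use two published results on $K_{h,h}$-minor-free graphs $G$, with a common integer constant $c_0=c_0(h)$.

- **(F3)** [14] A simple minor of $G$ with $q$ vertices has at most $c_0q$ edges.
- **(F4)** [15, 16] For every nonnegative weighting $\delta$, there is a random partition of $V$ into parts of $\delta$-diameter at most $1$, measured in $G$, that cuts each edge $e$ with probability at most $c_0\delta(e)$. Passing to components cuts no further edge, so the parts may be taken connected.

Put $\ell=\lceil1/\varepsilon\rceil$, $B=\lceil k^\varepsilon\rceil$ and $C=2h+10$. Then $B\ge2$ and $B^\ell\ge k$.

### A.1 Proof of Lemma 1

Given a mixture, repeatedly join a $d$-closest pair of remaining terminals and delete one of the two. This gives a spanning tree $\tau$ on $K$ with $\sum_{uv\in\tau}d(u,v)\le\sum_mf(m)$.

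Consider the game in which one player picks $\tau$, the other picks $w\in W$ with $\mathrm{opt}(w)=1$, and the payoff is $\sum_{uv\in\tau}w(u,v)$. The payoff is bounded and linear in $w$, and there are finitely many trees. By the minimax theorem, one distribution on trees has expected payoff at most $\sum_mf(m)$ against every such $w$. The learner samples $\tau$ and returns a spanning tree of $\bigcup_{uv\in\tau}P_{uv}$. ∎

### A.2 Proof of Theorem 1

Fix a mixture $\mu$, a set $N$ of $m\ge2$ terminals with minimum $d$-distance $\Delta>0$, and a point $z\in N$. For $u\in N\setminus\{z\}$, let $x_u$ be a vertex of $P_{uz}$ with $d(u,x_u)=\Delta/8$. If necessary, we subdivide an edge and split its weight in the same proportion under all weightings.

Call the part of $P_{uz}$ from $u$ to $x_u$ the *stub* of $u$, and the part from $x_u$ to $z$ its *tail*. The stubs are pairwise disjoint. Put $\lambda_w(u)=w(u,x_u)$, so that $\mathbb E_{w\sim\mu}\lambda_w(u)=\Delta/8$.

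Fix $w$ in the support of $\mu$ and $\sigma\in(0,1]$. Let $X\subseteq N\setminus\{z\}$ have $w$-diameter at most $\sigma/2$, and suppose $\lambda_w(u)>\sigma$ for all $u\in X$. We claim that
$$|X|\le8/\Delta.\tag{1}$$

We may assume $|X|\ge2$. The union $Z$ of the tails of $X$ is connected, and it misses $\mathrm{hull}(X)$ by (F1). Shorten the stub of each $u\in X$ so that it ends at the vertex $y_u$ just before its first vertex in $Z$. Let $U$ be the union of $\mathrm{hull}(X)$ and the shortened stubs. Contract $Z$ in a plane drawing. The edges from the vertices $y_u$ to $Z$ define a cyclic order $u\mapsto u^+$ on $X$.

By planarity, the walk around any tree in $U$ that contains all the $y_u$ meets these edges in this cyclic order, up to reversal. For every $\tilde w$ in the support, there is such a tree of weight at most $2+\sum_{u\in X}\lambda_{\tilde w}(u)$. It uses the shortened stubs and the paths of a metric minimum spanning tree on $X$, which weigh at most $2\,\mathrm{opt}(\tilde w)=2$. The triangle inequality now gives
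$$\sum_{u\in X}\tilde w(u,u^+)\le4+4\sum_{u\in X}\lambda_{\tilde w}(u).$$
Averaging over $\tilde w\sim\mu$ yields $|X|\Delta\le4+|X|\Delta/2$, which proves (1).

By (1) and (F2), at most $(1+4/\sigma)\cdot8/\Delta\le40/(\sigma\Delta)$ points have $\lambda_w(u)>\sigma$. Also $\lambda_w(u)\le1$. Integrate over $\sigma$, using the trivial bound $m$ for $\sigma<1/m$:
$$\sum_u\lambda_w(u)\le1+\frac{40\ln m}{\Delta}.$$
The left side has mean $(m-1)\Delta/8$. Hence $\Delta=O(\sqrt{\log m/m})$, and Lemma 1 finishes the proof. ∎

### A.3 Proof of Theorem 3

We need a crude polynomial bound and a decomposition. The first is in the spirit of the VC-dimension bound for balls in minor-free graphs [9].

Let $\gamma_1,\dots,\gamma_t\in W$. Suppose any two points of $X_0\subseteq K$ are at distance at least $C$ under some $\gamma_i$. For $1\le j\le h$ and distinct $u,z\in X_0$, walk along $P_{uz}$ from $u$ to the first vertex $x$ with $\gamma_i(u,x)\ge j+2$ for some $i$. Let $\mathrm{label}_j(u,z)$ be the least such $i$. This index satisfies $\gamma_i(u,z)\ge3$.

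**Lemma 2.** *(a) Let $X_0\supseteq X_1\supseteq\dots\supseteq X_h$ and $z_j\in X_{j-1}\setminus X_j$. Suppose that, for each $j$, all $u\in X_j$ have the same label $i_j=\mathrm{label}_j(u,z_j)$, and $X_j$ has $\gamma_{i_j}$-diameter at most $1$. Then $|X_h|<h$.*

*(b) $|X_0|\le h\big(1+\sum_in_1(\gamma_i,X_0)\big)^h$.*

*Proof.* (a) For $u\in X_h$, split $P_{uz_j}$ into its $j$-stub, strictly before the vertex $x$ above, and its $j$-tail, from $x$ on. The union $Z_j$ of the $j$-tails is connected. Its vertices have $\gamma_{i_j}$-distance at least $j+1\ge2$ from every point of $X_h$.

For $j'>j$, the whole path $P_{uz_{j'}}$ lies within $\gamma_{i_j}$-distance $1$ of $u$, since $z_{j'}\in X_j$. For $j'<j$, the $j'$-stub of $u$ lies at distance less than $j'+2\le j+1$ from $u$. So the sets $Z_j$ are disjoint, and $Z_j$ meets no $j'$-stub with $j'\ne j$. Stubs of different points are disjoint because $C\ge2(h+2)$.

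Shorten each $j$-stub to end before its path first meets $Z_j$. The stubs of $u$ then form a connected set that is disjoint from, and adjacent to, every $Z_j$. This is a $K_{h,|X_h|}$ minor.

(b) Let $q=\sum_in_1(\gamma_i,X_0)$. While $X_{j-1}$ is nonempty, choose any $z_j$ in it. Classify the other points by their label $i$ and by their set in an optimal cover for $\gamma_i$. A largest class $X_j$ satisfies $|X_{j-1}|\le q|X_j|+1$. Now apply (a). ∎

**Lemma 3.** *There is a constant $c_1=c_1(h)$ with the following property. Let $H$ be $K_{h,h}$-minor-free, and let $Y\subseteq V(H)$ with $|Y|\ge B$. Then $Y$ can be partitioned into at most $B^{c_1}$ pieces of size at most $|Y|/B$, each of one of two kinds.*

- *A* gated *piece has a set of fewer than $h$ vertices, its gates, that meets every path from the piece to the rest of $Y$.*
- *An* anchored *piece lies in a connected vertex set, its anchor. The anchored pieces form $h+1$ layers, and anchors in the same layer are disjoint.*

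*Proof.* Call a set *light* if it has at most $|Y|/B$ points of $Y$. Every forest in $H$ has a set of at most $B$ vertices whose removal leaves only light components. To find it, repeatedly take a lowest vertex whose subtree is not light and discard that subtree.

For $j=0,\dots,h$ we build a set $S_j$ of at most $jB$ vertices and a family $\mathcal A_j$ of disjoint light connected sets in $H-S_j$. Each member will be a component of $H-S_j$ or have at least $j$ neighbors in $S_j$. Start with $S_0=\emptyset$ and the singletons of $Y$.

Given stage $j$, take a maximal spanning forest $F$ of $H-S_j$ that contains a spanning tree of each member of $\mathcal A_j$. Remove a set $S'$ of at most $B$ vertices as above, and put $S_{j+1}=S_j\cup S'$. The at most $B$ members that meet $S'$ become the anchors of layer $j+1$. Let $\mathcal A_{j+1}$ consist of the components of $F-S'$ that contain one of the other members. Such a component is either a component of $H-S_{j+1}$ or has a neighbor in $S'$. In the second case, the old member inside it was not a component of $H-S_j$, so it supplies $j$ more neighbors. The invariant is preserved.

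The members of $\mathcal A_h$ with at least $h$ neighbors in $S_h$ form layer $h+1$. There are at most $h(hB)^h$ of them, since $h$ members with $h$ common neighbors would give a $K_{h,h}$ minor.

The remaining members are components of $H-S_h$ with fewer than $h$ neighbors. Group them by neighborhood, and merge sets within a group as long as the union stays light. At most $2B+(hB+1)^h$ unions remain. The points of $Y$ in each union form a gated piece. Every other point of $Y$ lies in some anchor, to which we assign it. ∎

We now prove Theorem 3. Put
$$c=2h+2c_0(h+1),\qquad p=h^2c^{4^h},\qquad\Lambda=C\,8^\ell(C+2)^c.$$
Note that $c$ and $p$ depend only on $h$.

**Step 1: Two sides.** The rungs $P_{uu'}$ are pairwise disjoint by (R2) and (R3). The *near part* of a rung consists of its vertices within $\delta_0$-distance $2$ of $u$, and the *far part* is the rest. An edge $y_uy'_u$ joins the two parts.

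Let $G_0$ be $\mathrm{hull}(X)$ together with the near parts, and let $G_1$ be $\mathrm{hull}(X')$ together with the far parts. Under $\delta_0$, the first hull lies within $2$ of every $u\in X$, and the second lies at distance at least $3$ from every $u\in X$. Hence $G_0$ and $G_1$ are disjoint connected subgraphs.

To *split* a set $Y\subseteq X$, we identify $u$ with $y_u'$ and apply Lemma 3 in $G_1$. Splits have two properties.

**Claim A.** *Let $i\ge1$ and $r\ge1$. The sum of $n_{8r}(\delta_i,Z)$ over the pieces $Z$ for which it exceeds $c$ is at most $c\cdot n_r(\delta_i,Y)$.*

*Proof.* Partition $Y$ into $q=n_r(\delta_i,Y)$ clusters of diameter at most $r$.

Let $Z$ be gated, and let $u\in Z$ share a cluster with $v\notin Z$. The walk from $y'_u$ through $u'$ and $v'$ to $y_v'$ lies in $G_1$ and stays within $r+3\le4r$ of $u$. So $u$ is within $4r$ of a gate. Thus $n_{8r}(\delta_i,Z)$ is at most $h$ plus the number of clusters contained in $Z$. Since $c\ge2h$, the gated pieces contribute at most $2q$.

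For the anchored pieces, choose a representative in each cluster. A shortest-path forest of $G_0$ rooted at the representatives partitions $G_0$ into at most $q$ connected regions. Each $y_u$ is within $r+1$ of a representative inside $G_0$. So $u$ is within $r+2\le4r$ of the root of the region of $y_u$. Therefore $n_{8r}(\delta_i,Z)$ is at most the number of regions adjacent to the anchor of $Z$.

In one layer, suppose $t$ anchors each have more than $2c_0$ adjacent regions, with $e$ adjacencies in total. By (F3), $e\le c_0(q+t)\le c_0q+e/2$. Each layer thus contributes at most $2c_0q$. ∎

Call two subsets of $X$ *apart* if, for some $i\ge1$ and $r\ge1$, both have $\delta_i$-diameter at most $r$ and their $\delta_i$-distance is at least $Cr$.

**Claim B.** *No $h$ pairwise apart subsets of $Y$ all meet the same $h^2$ pieces.*

*Proof.* For such a subset $U$, with partner set $U'$, its near row is $\mathrm{hull}(U)$ together with the near parts of its rungs. Its far row is $\mathrm{hull}(U')$ together with the far parts. Both rows are connected. If $U$ has $\delta_i$-diameter at most $r$, both lie within $4r$ of $U$. Since $C>8$, rows of different subsets are disjoint.

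If one of the $h^2$ pieces is gated, each of the $h$ far rows contains one of its fewer than $h$ gates, which is impossible. Otherwise $h$ of the pieces lie in one layer. Their anchors and the $h$ near rows form a $K_{h,h}$ minor through the edges $y_uy'_u$. ∎

**Step 2: A hierarchy.** Let $\beta\ge B$ be a parameter with $\beta\lesssim1$, fixed at the end. We may assume $|X|>\beta$. Starting from $X$, split every set with more than $\beta$ points. The resulting tree has depth at most $\ell$. It has $I\le\ell|X|/\beta$ internal nodes and at most $B^{c_1}I$ leaves.

An index $i\ge1$ is *tight* at a node $Y$ of depth $j$ if $n_{8^j}(\delta_i,Y)\le c$. Tightness passes to descendants. Let $g(Y)$ be the sum of $n_{8^j}(\delta_i,Y)$ over the indices that are not tight at $Y$. Applying Claim A level by level gives
$$\sum_Yg(Y)\le(\ell+1)c^\ell Q.$$
The number of pairs $(i,Y)$ in which $Y$ is a topmost tight node for $i$ is therefore at most $s+B^{c_1}\sum_Yg(Y)\lesssim Q$.

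For each such pair, partition $Y$ into at most $c$ sets of $\delta_i$-diameter at most $r=8^j$. While two sets are at distance less than $Cr$, merge them and multiply $r$ by $C+2$. We end with *$i$-classes* of diameter at most $r$ and mutual distance at least $Cr$, where $1\le r\le\Lambda/C$. The descendants of $Y$ inherit these classes.

**Step 3: Leaves have many essential indices.** An index $i$ is *essential* at a leaf $Y$ if it is tight there and has a *witness*. A witness is a pair $u,v\in Y$ lying in different $i$-classes but in a common $i'$-class for every $i'<i$ that is tight at $Y$. Fix one witness for each essential index, and let $e(Y)$ count these indices.

If some tight index puts two points of $Y$ in different classes, the least such index is essential. If none does, (R3) puts the two points at distance at least $\Lambda$ under an index that is not tight. Divide each essential weighting by its scale $r$, and each non-tight weighting by $8^j$, where $j$ is the depth of $Y$. Lemma 2(b) gives $|Y|\le h(1+c\,e(Y)+g(Y))^h$. Since $|Y|\le\beta$ and $h^{1/h}\le2$, summing over the leaves gives
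$$\tfrac12|X|\beta^{1/h-1}\le B^{c_1}I+c\sum_Ye(Y)+\sum_Yg(Y).\tag{2}$$

**Step 4: Counting essential indices.** This step uses a block pigeonhole argument, as in [10]. The *type* of a witness $(u,v)$ for $i$ consists of $i$, the topmost tight ancestor of its leaf, and the $i$-classes of $u$ and $v$. There are $\lesssim Q$ types. A type is *present* at every node on the path from that ancestor to a leaf where the type occurs.

Fix an internal node $Y$ and $p$ of its children. We claim that fewer than $2^h$ indices have a type present at $Y$ and at all these children.

Suppose there are $2^h$ such indices, and fix one such type for each. For every index and child, choose a witness of that type inside the child. For $i'<i$, both points of the witness for $i$ lie in one $i'$-class. Record these classes for each child. There are at most $c^{4^h}$ possible records, so $h^2$ children have the same record.

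Let $U_i$ and $V_i$ consist of the first and second points of the witnesses for $i$ in those children. These two sets lie in two different $i$-classes. For $i'<i$, the set $U_i\cup V_i$ lies in a single $i'$-class. Take the least index $i'$. One of $U_{i'},V_{i'}$ lies in a different $i'$-class from $U_i\cup V_i$ for at least half of the remaining indices $i$. Keep that set and repeat on those indices. We obtain $h$ pairwise apart sets that meet the same $h^2$ children, contrary to Claim B.

Call a node *heavy* for a type if the type is present at it and at $p$ or more of its children. An index has at most $c^2$ types at any node. So there are at most $2^hc^2B^{c_1p}I$ pairs consisting of a type and a node heavy for it.

Each leaf where a type occurs is reached from its topmost node, or from a child of a heavy node, along a path of non-heavy nodes. Each starting node reaches at most $p^\ell$ leaves in this way. Hence
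$$\sum_Ye(Y)\le p^\ell\Big(\#\text{types}+2^hc^2B^{c_1(p+1)}I\Big).$$
Substituting in (2) gives
$$\tfrac12|X|\beta^{1/h-1}\le A\,B^{c_1(p+1)}|X|/\beta+R,$$
where $R\lesssim Q$ and $A\ge1$ depends only on $h$ and $\varepsilon$. Choose $\beta=(4AB^{c_1(p+1)})^h\lesssim1$. Then $\frac14|X|\beta^{1/h-1}\le R$, so $|X|\lesssim Q$. ∎

### A.4 Proof of Theorem 2

We first restate Theorem 3 for cell systems. The random selections below are in the style of Clarkson and Shor [11].

**Lemma 4.** *Take a cell system of cost $Q$ with a root in each cell, and let $z(u)$ be the root of the cell of $u$. Let $\delta\in W$, and let $O$ be a set of points in the cells with $5\le\delta(u,z(u))\le D$. Suppose any two points of $O$ in the same cell have $\delta$-distance greater than $1$. Then $|O|\lesssim D^2(1+\mathrm{opt}(\delta))\,Q$.*

*Proof.* Apply (F4) to $\delta$. In expectation, $K$ meets at most $1+c_0\mathrm{opt}(\delta)$ parts, and each path $P_{uz(u)}$ with $u\in O$ meets at most $1+c_0D$ parts. By Markov's inequality, for some partition $K$ meets $q\le4(1+c_0\mathrm{opt}(\delta))$ parts, and at least half of the paths meet at most $D'=8(1+c_0D)$ parts.

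Select each part meeting $K$ independently with probability $1/D'$. Keep $u$ if the selected parts on its path are exactly the two distinct parts containing $u$ and $z(u)$. Some selection keeps at least $|O|/(6D'^2)$ points.

Each kept path has a subpath joining its two parts with no interior vertex in a selected part. Add that interior to the part of $z(u)$. Paths from different cells are disjoint by (F1), and paths from one cell share their root. So the enlarged parts remain disjoint and connected. By (F3), the kept points use at most $2c_0q$ ordered pairs of parts.

One ordered pair is thus shared by a set $X$ of at least $|O|/(12c_0qD'^2)$ points. These points lie in distinct cells. Theorem 3 applies with $u'=z(u)$ and $\delta_0=\delta$, and gives $|X|\lesssim Q$. ∎

The next lemma is standard ball growing.

**Lemma 5.** *Let $X$ be a pseudometric space with at most $k$ points, where infinite distances are allowed. Let $r_0>0$ and $\kappa\ge2$. For some $r\in[r_0,r_0\kappa^{\ell-1}]$, there are centers in $X$ at mutual distance greater than $\kappa r$ whose $r$-balls together contain at least $|X|/(\ell B)$ points.*

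*Proof.* Since $B^\ell\ge k$, each point has a radius $r=r_0\kappa^j$ with $0\le j<\ell$ such that its $\kappa r$-ball is at most $B$ times as large as its $r$-ball. Take the most common radius. Among the points with that radius, take a maximal set at mutual distance greater than $\kappa r$. Their large balls cover at least $|X|/\ell$ points, and their small balls are disjoint. ∎

**Lemma 6.** *There is $L=O(\log^2k)$ with the following property. Let $d$ be the mean of a mixture, let $1/k\le\theta\le1$, and let $F$ be a set of terminal pairs at $d$-distance at most $r$. Then there are $\delta_1,\dots,\delta_s\in W$ such that:*

- *(a) every terminal pair with $d(u,v)\ge\theta$ has $\delta_i(u,v)\ge1$ for some $i$;*
- *(b) $\sum_i(1+\mathrm{opt}(\delta_i))\le L/\theta$;*
- *(c) at least half of the pairs in $F$ have $\sum_i\delta_i(u,v)\le Lr/\theta$.*

*Proof.* Draw $w\sim\mu$ and an independent uniform $j\in\{1,\dots,k^2\}$, and put $\delta=(k^2/j)w$. With $\eta=\sum_{j\le k^2}1/j$, we have $\mathbb E\,\mathrm{opt}(\delta)=\eta$ and $\mathbb E\,\delta(u,v)=\eta\,d(u,v)$. If $d(u,v)\ge\theta$, then
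$$\Pr[\delta(u,v)\ge1]\ge d(u,v)-k^{-2}\ge\theta/2.$$
Take $s=\lceil8\ln k/\theta\rceil$ independent samples and $L=8(1+\eta)(1+8\ln k)$. By a union bound, (a) fails with probability at most $1/8$. By Markov's inequality, (b) and (c) each fail with probability at most $1/4$. ∎

Now fix a mixture with mean $d$. Among all sets of at least two terminals, choose $N$ to maximize $m\Delta^2$, where $m=|N|$ and $\Delta$ is the minimum $d$-distance in $N$. We will show that
$$m\lesssim\Delta^{-2}.\tag{3}$$
By maximality, (3) then holds for every set of terminals. Lemma 1 gives $\rho\lesssim\sum_{m\le k}m^{-1/2}\lesssim\sqrt k$, as required.

We may assume $m\ge4$ and $\Delta\ge1/k$. By maximality, at most $m/4$ points of $N$ have no other point of $N$ within distance $2\Delta$.

**The initial system.** Apply Lemma 5 to the other points of $N$, with the metric $d$, $r_0=2\Delta$ and $\kappa=2(\Lambda+1)L$. The resulting radius satisfies $2\Delta\le r\lesssim\Delta$. Let $F$ consist of the pairs $(z,u)$ in which $z$ is a center, $u\in N\setminus\{z\}$ and $d(z,u)\le r$. Every center occurs in such a pair, so $|F|\gtrsim m$.

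If there are at least two centers, then $\kappa r<1$. Apply Lemma 6 with $\theta=\kappa r$, multiply the weightings by $\Lambda+1$, and keep the pairs that satisfy (c). Any two centers are now at distance at least $\Lambda+1$ under some weighting. Every kept pair has distance at most $1/2$ under all of them. If there is only one center, use no weightings and keep all pairs.

Apply Lemma 6 again to the kept pairs, with $\theta=\Delta$, and again keep the pairs that satisfy (c). Multiply this second list by $C$ and call it $\gamma_1,\dots,\gamma_t$. Any two points of $N$ are at distance at least $C$ under some $\gamma_i$. This list defines the labels of Lemma 2.

Let each center, with the points still paired to it, form a cell. With the first list of weightings, these cells form a system of cost $\lesssim1/\Delta$, by (F2). Putting $D=2CLr/\Delta\lesssim1$, we have
$$\sum_i(1+\mathrm{opt}(\gamma_i))\lesssim1/\Delta,\qquad\sum_i\gamma_i(u,v)\le D\ \text{ for $u,v$ in one cell}.\tag{4}$$
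Let $m_j$ and $M_j$ be the numbers of points and cells after $j$ refinements. Then $m_0-M_0\ge|F|/4\gtrsim m$.

**Refinement $j=1,\dots,h$.** Choose a root in every current cell. Give every other point $u$ the label $\mathrm{label}_j(u,z(u))$, and discard the roots. Define the distance between two remaining points to be $\gamma_i(u,v)$ if they have the same cell and the same label $i$, and infinite otherwise. Apply Lemma 5 with $\kappa=2\Lambda+2$ and $r_0=\kappa^{-\ell}$. The new radius satisfies $\kappa^{-\ell}\le r\le1/\kappa$.

Select each index independently with probability $r/(2D)$. Keep a point $u$ of an $r$-ball if its label is selected and no other selected index $i$ has $\gamma_i(u,z(u))>r$. By (4), at most $D/r$ indices exceed this threshold. So $u$ is kept with probability at least $r/(4D)$. Fix a selection that achieves at least the expected count. The new cells are the nonempty kept portions of the balls, and
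$$m_j\gtrsim m_{j-1}-M_{j-1}.\tag{5}$$

Add the weighting $\gamma_i/(2r)$ to the system for each selected $i$. The cost remains $\lesssim1/\Delta$, by (4) and (F2). We check the conditions of Definition 3.

- A new cell has $\gamma_i$-diameter at most $2r$ for each selected $i$. It lies in an $r$-ball if $i$ is its label, and within $r$ of the old root otherwise.
- New cells from different old cells are separated by an old weighting.
- New cells from one old cell with the same label $i$ have $\gamma_i$-distance greater than $(\kappa-2)r=2\Lambda r$.
- New cells from one old cell with labels $i\ne i'$ have $\gamma_i$-distance at least $3-r\ge2\Lambda r$.

To count the new cells, let $O_i$ contain one point from each new cell with label $i$. Apply Lemma 4 to the old system with $\delta=\gamma_i/r$. Its hypotheses hold because $5\le3/r\le\delta(u,z(u))\le D/r\lesssim1$, and because points of $O_i$ in one old cell have $\delta$-distance greater than $2\Lambda$. We obtain $|O_i|\lesssim(1+\mathrm{opt}(\gamma_i))/\Delta$. Summing with (4) gives
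$$M_j\lesssim\Delta^{-2}\qquad(1\le j\le h).\tag{6}$$

**Conclusion.** Each final cell and its ancestors satisfy the hypotheses of Lemma 2(a), since $2r\le1$ in every refinement. Hence $m_h\le hM_h\lesssim\Delta^{-2}$. Going backward through (5) and (6) gives $m_1\lesssim\Delta^{-2}$. Finally $m\lesssim m_0-M_0\lesssim m_1$, which proves (3). ∎

### A.5 Proof of Theorem 4

**Upper bounds.** Case 2 is Theorem 2, and case 3 was noted in Section 2.

For case 1, let $G$ have treewidth at most $t$. Take two copies of $G$ and join each vertex $u$ to its copy $u'$. The new graph has treewidth at most $2t+1$, so it excludes $K_{h,h}$ for $h=2t+2$. Use both copies of the terminals and of $\mathcal P$. Join $u$ to $v'$ by $P_{uv}$ followed by the edge $vv'$.

Every $\delta\in W$ extends to a consistent weighting that vanishes on the joining edges. The weighting $\delta_0$ that equals $5$ on the joining edges and $0$ elsewhere is also consistent.

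Given a mixture on $G$, let $m$ terminals have minimum $d$-distance $\Delta$. If $\Delta\ge1/k$, apply Lemma 6 with $\theta=\Delta$, multiply the weightings by $\Lambda$, and extend them. Theorem 3 and (F2) give $m\lesssim1/\Delta$. This bound is trivial if $\Delta<1/k$. Lemma 1 yields $\rho\lesssim\sum_{m\le k}1/m\lesssim1$, and $\varepsilon$ was arbitrary.

**Lower bounds.** A class of unbounded treewidth has every grid as a minor of some member [17]. In case 2, let $H$ be the $n\times n$ grid with $n=\lfloor\sqrt k\rfloor$, where we may assume $k\ge4$. Choose one of its $2(n-1)$ straight cuts uniformly at random. In case 3, let $H=K_k$ and choose a uniformly random bipartition.

In both cases each nonempty side is connected, and every path with the fewest edges between its ends crosses the cut at most once. Each edge is cut with probability $\pi$, where $\pi=1/(2n-2)$ and $\pi=1/2$ respectively.

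Let $G\in\mathcal G$ have $H$ as a minor. Since $G$ is connected, we may assume that the branch sets partition $V$. Choose one terminal in each branch set. Let $G'$ consist of a spanning tree of each branch set and one edge representing each edge of $H$. Give $G'$ generic positive weights $w_0$, close to $1$ on the representing edges and close to $0$ on the others. Let $\mathcal P$ consist of the unique shortest paths between terminals in $G'$. These paths project to paths of $H$ with the fewest edges.

For small $\eta>0$, let $w$ equal $\eta w_0$ plus the indicator of the random cut on $G'$, and let $w=2$ outside $G'$. Every $P_{uv}$ is the unique shortest path under $w$, and $\mathrm{opt}(w)\le1+\eta\,w_0(G')$. The input of the learner does not depend on the cut.

Every Steiner tree has at least $|V(H)|-1$ edges between different branch sets, and each has expected weight at least $\pi$. Letting $\eta\to0$ gives $\rho\ge\pi(|V(H)|-1)$. This equals $(n+1)/2\ge\sqrt k/2$ in case 2 and $(k-1)/2$ in case 3. ∎
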